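# How Sparse Is a Block-$k$ Stationary Point? An Exact Threshold for $\ell_0$ Optimization under Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The row-wise block coordinate descent method **OBCD** (Yuan, 2023) seeks block-$k$ stationary points among $n\times r$ matrices with orthonormal columns. Its main application is $\ell_0$-regularized sparse PCA, where critical points can be fully dense. We ask how much sparsity block-$k$ stationarity guarantees, uniformly in $n$. When the penalty exceeds four times the proximal parameter, we prove that the worst-case number of nonzero entries is polynomial in $r$ if and only if $k\ge r+1$. For $k\ge r+1$ it is $\mathcal O(r^{7/2})$, and at most $r^2$ above a dimension-free penalty level. With one row fewer per block, it is at least $\exp(r^{1/2-o(1)})$. For $k\le(1-\epsilon)r$ it is at least exponential in $r$. For pairwise updates, large penalties and $r\ge11$, it is exactly $r2^{r-1}$.

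## 1 Introduction

This paper concerns the problem

$$\min_{X\in\mathrm{St}(n,r)}F(X)\triangleq f(X)+\lambda\|X\|_0,\qquad \mathrm{St}(n,r)\triangleq\{X\in\mathbb R^{n\times r}:X^\top X=I_r\},\tag{1}$$

where $\lambda>0$ and $\|X\|_0$ counts nonzero entries. We make two assumptions. (Asm-i) The function $f$ is differentiable, and for some symmetric $H$ with $\|H\|_{\rm sp}\le L$,

$$f(X^+)\le f(X)+\langle\nabla f(X),X^+-X\rangle+\tfrac12\|X^+-X\|_H^2$$

whenever $X^+$ and $X$ differ in at most $k$ rows. Here $\|X\|_H^2\triangleq\mathrm{vec}(X)^\top H\,\mathrm{vec}(X)$. (Asm-ii) We have $\|\nabla f\|_{\rm sp}\le G$ on $\mathrm{St}(n,r)$.

### 1.1 Motivating Application

▶ **$\ell_0$-Regularized Sparse PCA (SPCA).** Here $f(X)=-\langle X,CX\rangle$, normalized so that $0\preceq C\preceq I_n$. Comparison with $r$ coordinate vectors shows that a global minimizer has at most $r+r/\lambda$ nonzero entries.

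Local optimality gives no such bound. Small perturbations cannot shrink a support, so every minimizer of $f$ is a local minimizer of $F$, however dense it is. **OBCD** minimizes globally over orthogonal transformations of $k$ rows, so it can create zeros. *How many nonzero entries can remain when it stops, and how large must $k$ be for this number to be small?*

### 1.2 Related Work

▶ **Coordinate-Wise Optimality.** Beck & Eldar (2013), Beck & Vaisbourd (2016) and Yuan et al. (2020) develop hierarchies of optimality conditions for sparse vectors. The closest work is Yuan (2023), which defines block-$k$ stationarity on the Stiefel manifold and compares it with other conditions by inclusions and examples. It gives no bound on supports. Chen & Huang (2026) study when a sparsity pattern meets the Stiefel manifold transversely. Our Lemma A.1 uses a condition of that type.

▶ **Sparsifying a Matrix.** Hoffman & McCormick (1984) and Gottlieb & Neylon (2010) study sparsification by invertible transformations. Rank and matching conditions on zero patterns also occur in factor analysis and econometrics (Anderson & Rubin, 1956; Rubio-Ramírez et al., 2010). Our argument for $k\le(1-\epsilon)r$ adapts these conditions. They require independent rows, which the blocks at $k=r$ need not have.

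▶ **Borrowed Tools.** We use sign-consistent decompositions into elementary vectors (Rockafellar, 1969). Comparing tangent spaces at a generic point comes from rigidity theory (Connelly, 2005). We also use the iterated noncommutative Khintchine inequality of Haagerup and Pisier, as stated by Bandeira et al. (2024).

▶ **Summary.** To our knowledge, no bound independent of $n$ was known for the support of a block-$k$ stationary point of (1), and no threshold in $k$ had been identified.

### 1.3 Contributions and Notations

***(i)*** We prove support bounds independent of $n$ for every $f$ as above (Section 3). ***(ii)*** We construct SPCA instances showing that block size $r+1$ is necessary for a polynomial bound (Section 4). ***(iii)*** We find the exact worst case for $k=2$ and large penalties.

For a matrix $X$, we write $x_i$ for row $i$ (viewed as a column vector), $X_B$ for the rows in $B$, $X^A$ for the columns in $A$, and $X^a$ for column $a$. Vectors supported in $S$ form $\mathbb R^S$. We set $u\odot v\triangleq uv^\top+vu^\top$, and for subspaces $\odot$ denotes the span of such products. The symmetric $r\times r$ matrices form $\mathbb S^r$. A matrix is **generic** if its nonzero entries are algebraically independent over $\mathbb Q$.

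## 2 Block-$k$ Stationarity and the Main Result

▶ **The Update.** Given a set $B$ of $k$ rows and $V\in\mathrm O(k)$, let $X^+$ be $X$ with $X_B$ replaced by $VX_B$. For a proximal parameter $\alpha>0$, **OBCD** minimizes a surrogate $\mathcal K(V)=\mathcal K(V;X,B)$ with

$$\mathcal K(V)-\mathcal K(I)=\langle\nabla f(X),X^+-X\rangle+\tfrac12\|V-I\|_Q^2+\tfrac\alpha2\|V-I\|_F^2+\lambda(\|X^+\|_0-\|X\|_0).\tag{2}$$

The *exact* choice of $Q$ satisfies $\|V-I\|_Q^2=\|X^+-X\|_H^2$. The *scalar* choice is a matrix $\varsigma I$ dominating the exact one, with $\varsigma\le L$. For both choices,

$$\|V-I\|_Q^2\le L\|V-I\|_F^2,\qquad \mathcal K(V)-\mathcal K(I)\ge F(X^+)-F(X)+\tfrac\alpha2\|V-I\|_F^2.\tag{3}$$

**Definition 2.1** (Yuan, 2023). A feasible $X$ is a block-$k$ stationary point, or $\mathrm{BS}_k$-point, if $V=I$ minimizes $\mathcal K(V;X,B)$ over $\mathrm O(k)$ for every $B$.

▶ **The Worst-Case Support.** Fix $\alpha$ and $\lambda$. Let $N_k(r)$ be the supremum of $\|X\|_0$ over all $n\ge\max(k,r)$, all $0\preceq C\preceq I_n$, and all $\mathrm{BS}_k$-points of SPCA. In this definition we take $H=-2I_r\otimes C$ and the exact $Q$, so $G=L=2$.

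**Theorem 2.2.** (Proof in Appendix D) Fix $\lambda>4\alpha$.

**(a)** If $k\ge r+1$, then $N_k(r)=\mathcal O(r^{7/2})$. If also $\lambda>12+4\alpha$, then $N_k(r)\le r^2$.

**(b)** If $2\le k\le r$ and $r$ is sufficiently large, then $N_k(r)\ge\exp\big(\sqrt r/(\ln r)^{18}\big)$.

**(c)** If $2\le k\le\kappa r$ for a fixed $\kappa\in(0,1)$, then $N_k(r)\ge\exp((\psi(\kappa)-o(1))r)$, where
$$\psi(\kappa)\triangleq\kappa\ln\kappa-(1+\kappa)\ln\tfrac{1+\kappa}2>0.$$

**(d)** If $\lambda>12+4\alpha$, then $N_k(r)\le r2^{r-1}$ for all $k\ge2$. Equality holds for $k=2$ and $r\ge11$.

**Remark 2.3.** ***(i)*** Since $\psi(0^+)=\ln2$, blocks of size $o(r)$ give the same exponential rate as pairs under the hypothesis of (d). ***(ii)*** Some condition on $\lambda/\alpha$ is needed. For $r=1$, $C=0$ and $\lambda\le\alpha/2$, the constant unit vector is a $\mathrm{BS}_2$-point for every $n$, because creating a zero has proximal cost at least $(2-\sqrt2)\alpha$.

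## 3 Sparsity Analysis

A rotation of $r+1$ rows can move one column while fixing all the others. Orthogonality of the columns lets us choose the rows so that an entry of the moving column changes sign.

**Theorem 3.1.** (Proof in Appendix B) Let $X$ be a $\mathrm{BS}_k$-point of (1), and let $\lambda_0\triangleq2G+4(L+\alpha)$.

**(a)** If $k\ge r+1$ and $\lambda>\lambda_0$, every column of $X$ has at most $r$ nonzero entries.

**(b)** Suppose that $k\ge r+1$, $Q$ is exact, and $\tau>0$ satisfies $G\tau+\frac L2\tau^2+4\alpha<\lambda$. Then every column has at most $r+20r^{5/2}/\tau^2$ nonzero entries.

**(c)** If $k\ge2$ and $\lambda>\lambda_0$, the nonzero rows of $X$ have pairwise different supports.

## 4 Lower Bound Analysis

**Definition 4.1.** A matrix $X$ is **$k$-stable** if $\|VX_B\|_0\ge\|X_B\|_0$ for all $|B|=k$ and $V\in\mathrm O(k)$.

Padding $V$ with an identity block shows that $k$-stability implies stability for all smaller block sizes.

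**Lemma 4.2.** (Proof in Appendix C.1) A $k$-stable $X\in\mathrm{St}(n,r)$ is a $\mathrm{BS}_k$-point of SPCA with $C=XX^\top$, for all $\lambda,\alpha>0$ and both choices of $Q$.

▶ **Rigid Blocks.** A **flex** of $Z$ is a matrix $\Delta$ with $\mathrm{supp}\,\Delta\subseteq\mathrm{supp}\,Z$ and $Z^\top\Delta+\Delta^\top Z=0$. Let $\mathrm{flex}(Z)$ be the dimension of the space of flexes, and call $Z$ **rigid** if it is zero. The space

$$T(Z)\triangleq\mathrm{span}\{e_a\odot z_i:Z_{ia}\ne0\}=\{Z^\top\Delta+\Delta^\top Z:\mathrm{supp}\,\Delta\subseteq\mathrm{supp}\,Z\}$$

has dimension $\|Z\|_0-\mathrm{flex}(Z)$.

**Lemma 4.3.** (Proof in Appendix C.1) If $Z$ is generic and $Y^\top Y=Z^\top Z$, then $T(Z)\subseteq T(Y)$. Hence $\|Y\|_0\ge\|Z\|_0-\mathrm{flex}(Z)$.

### 4.1 Blocks of Size at Most $\kappa r$

In this range we can make every block generic and rigid.

**Theorem 4.4.** (Proof in Appendix C.2)

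**(a)** For $r\ge11$, there is a $2$-stable $X\in\mathrm{St}(2^r-1,r)$ whose row supports are all the nonempty subsets of $[r]$.

**(b)** For fixed $\kappa\in(0,1)$, there is a $\lfloor\kappa r\rfloor$-stable matrix with $r$ orthonormal columns and $\exp((\psi(\kappa)-o(1))r)$ nonzero rows.

### 4.2 Blocks of Size $r$

We must now handle blocks that have flexes. We will show that a sparsifying transformation could change only a few columns, and that it changes them too little to create a zero.

Let $r$ be sufficiently large, and set

$$\theta\triangleq(\ln r)^{-3},\quad s\triangleq\theta r,\quad\mu\triangleq2\theta^2r,\quad R\triangleq\lceil\theta^3\sqrt r\rceil,\quad q\triangleq\lceil\sqrt r\rceil,\quad n\triangleq\lceil\exp(\theta^6\sqrt r)\rceil.$$

Rows $1,\dots,q$ are called **anchors**. Fix disjoint sets $I_1,\dots,I_q\subseteq[r]$ of size $\lfloor r/q\rfloor$. Row $i$ will have support $S_i$, and we say that it *contains* the columns in $S_i$.

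**Lemma 4.5.** (Proof in Appendix C.3) There exist $S_1,\dots,S_n\subseteq[r]$ with the following properties.

- **(P1)** $|S_i|\ge0.9s$, and $|S_i\cap S_j|\le\mu$ for $i\ne j$.
- **(P2)** The union of any $R$ of the sets has more than $r-R$ elements.
- **(P3)** Every set $B$ of $r$ rows admits a set $A=A(B)\subseteq[r]$ with $|A^c|\le R$ such that each column in $A$ lies in at most $2s$ rows of $B$, and each two columns in $A$ lie together in at most $\mu$ rows of $B$.
- **(P4)** For columns $a\ne b$, at least $4R$ anchors contain both, and at least $4R$ anchors contain $a$ but not $b$.
- **(P5)** $|S_i\cap S_j\cap I_j|>R$ for all $i\le n$ and $j\le q$.
- **(P6)** Any four columns lie together in at least $r^5$ rows that are not anchors.

**Lemma 4.6.** (Proof in Appendix C.4) Let $|B|=r$ and $A=A(B)$. Let $Z$ be generic with row supports $(S_i)_{i\in B}$.

**(a)** After deleting any $t\le s/2$ columns of $Z$, any $r-t-R$ rows are linearly independent.

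**(b)** If $U\subseteq A$ and $|U^c|\le s/2$, then $Z^U$ is rigid.

**(c)** If $V\in\mathrm O(r)$ and $\|VZ\|_0<\|Z\|_0$, then $VZ^A$ equals $Z^A$ up to a signed permutation of the rows.

**Lemma 4.7.** (Proof in Appendix C.5) There is $\bar X\in\mathrm{St}(n,r)$ with row supports exactly $S_1,\dots,S_n$ whose anchor submatrix $D\triangleq\bar X_{[q]}$ satisfies the following.

**(a)** The rows of $D$ are orthonormal, and they are orthogonal to all other rows of $\bar X$.

**(b)** $D^E$ is generic whenever $|E|\le R$.

**(c)** Arbitrarily close to $\bar X$ there are $X\in\mathrm{St}(n,r)$ with the same support such that $X_B$ is generic for every $|B|=r$.

**Theorem 4.8.** (Proof in Appendix C.6) Every $X$ as in Lemma 4.7(c) that is sufficiently close to $\bar X$ is $r$-stable.

## 5 Conclusions

Block size $r+1$ is the exact point at which block stationarity begins to guarantee polynomially many nonzero entries. The results are worst-case statements, and the construction at $k=r$ needs very large $r$. We have not determined whether $N_r(r)$ is exponential in $r$, or whether the order $r^2$ is attained at $k=r+1$.

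## References

- T. W. Anderson and H. Rubin. Statistical inference in factor analysis. *Proc. Third Berkeley Symposium*, 1956.
- A. S. Bandeira, K. Lucca, P. Nizić-Nikolac and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468, 2024.
- A. Beck and Y. C. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM J. Optim.*, 2013.
- A. Beck and Y. Vaisbourd. The sparse principal component analysis problem: optimality conditions and algorithms. *J. Optim. Theory Appl.*, 2016.
- S. Chen and W. Huang. From manifold identification to Newton acceleration on intersections: sparse Stiefel optimization. arXiv:2607.12877, 2026.
- R. Connelly. Generic global rigidity. *Discrete Comput. Geom.*, 2005.
- L.-A. Gottlieb and T. Neylon. Matrix sparsification and the sparse null space problem. arXiv:1008.1498, 2010.
- A. J. Hoffman and S. T. McCormick. A fast algorithm that makes matrices optimally sparse. *Progress in Combinatorial Optimization*, 1984.
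- R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. *Combinatorial Mathematics and Its Applications*, 1969.
- J. Rubio-Ramírez, D. Waggoner and T. Zha. Structural vector autoregressions: theory of identification and algorithms for inference. *Rev. Econ. Stud.*, 2010.
- G. Yuan. A block coordinate descent method for nonsmooth composite optimization under orthogonality constraints. arXiv:2304.03641, 2023.
- G. Yuan, L. Shen and W.-S. Zheng. A block decomposition algorithm for sparse optimization. *KDD*, 2020.

# Appendix

Appendix A collects the tools. Appendices B and C prove the results of Sections 3 and 4, and Appendix D deduces Theorem 2.2.

## A Technical Preliminaries and Relevant Lemmas

Rows of a generic matrix are independent exactly when they can be matched to distinct columns in their supports. We verify this through Hall's condition.

**Lemma A.1.** Let $\bar X\in\mathrm{St}(n,r)$ have rows $\bar x_i\in\mathbb R^{S_i}$, and let $1\le k\le n$. Suppose that
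$$\textstyle\sum_{i\notin B}\bar x_i\odot\mathbb R^{S_i}=\mathbb S^r\quad\text{for every }|B|=k.$$
Then arbitrarily close to $\bar X$ there is $X\in\mathrm{St}(n,r)$ with row supports exactly $S_i$ and with $X_B$ generic for every $|B|=k$.

*Proof.* On $\prod_i\mathbb R^{S_i}$, the map $X\mapsto X^\top X$ is a submersion at $\bar X$, even when the rows in $B$ are held fixed. Its level set is therefore a manifold near $\bar X$, and the projection of this manifold onto $\prod_{i\in B}\mathbb R^{S_i}$ is a submersion. Tuples with algebraically dependent coordinates form a null set, so their preimage is null. Choose $X$ outside these finitely many preimages. ∎

**Lemma A.2** (Bandeira et al., 2024, Theorems 2.1 and 2.4). Let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs, and let $M_{pp'}\in\mathbb R^{m\times m}$ with $M_{pp}=0$. Then
$$\textstyle\mathbb E\big\|\sum_{p,p'}\varepsilon_p\varepsilon_{p'}M_{pp'}\big\|_{\rm sp}\le c_0\,\sigma\ln(2m).$$
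Here $c_0$ is an absolute constant, and $\sigma$ is the largest spectral norm of four flattenings of the tensor $(M_{pp'})_{uv}$. In these flattenings $u$ is a row index, $v$ is a column index, and each of $p,p'$ is assigned to either side.

## B Proof for Section 3

Let $y\triangleq X^b$ have support $P$ with $|P|\ge r+1$. Let $\mathcal N$ consist of the vectors in $\mathbb R^P$ orthogonal to the other $r-1$ columns. Then $y\in\mathcal N$.

Call a plane $\Pi\subseteq\mathcal N$ *admissible* if it is supported on at most $r+1$ rows. For $k\ge r+1$, a rotation in $\Pi$ is a block update with $\|V-I\|_F^2\le8$. It fixes the other columns and keeps $y$ inside $\mathbb R^P$.

**Part (a).** The pointed polyhedral cone $\{c\in\mathcal N:c_iy_i\ge0\ \forall i\}$ contains $y$. Since $\mathcal N$ is defined by $r-1$ equations, a generator $c$ of an extreme ray has at most $r$ nonzero entries. It also satisfies $\langle c,y\rangle>0$.

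Extend $\mathrm{supp}\,c$ to $r+1$ rows of $P$. The vectors of $\mathcal N$ supported there form a space of dimension at least two, so $c$ lies in an admissible plane. Rotations in this plane move $y$ along a circle through
$$y^*\triangleq y-2c\langle c,y\rangle/\|c\|^2.$$
Since $\langle c,y^*\rangle<0$, some $y_i^*$ has the opposite sign to $y_i$. Coordinate $i$ therefore vanishes at a point $y^+$ of the shorter arc from $y$ to $y^*$, and
$$\|y^+-y\|\le2\langle c,y\rangle/\|c\|\le2.\tag{4}$$
By (2) and (3), this update has $\mathcal K(V)-\mathcal K(I)\le2G+4(L+\alpha)-\lambda<0$, a contradiction.

**Part (b).** By (2), no admissible rotation can create a zero while moving $y$ by at most $\tau$. We use this twice.

First, write $y=\sum_pc_p$ with generators $c_p$ of extreme rays. Then $\sum_p\langle c_p,y\rangle=1$ and $\sum_p\|c_p\|\ge\|y\|_1/\sqrt r$. For some $p$, the first bound in (4) is thus at most $2\sqrt r/\|y\|_1$. Hence
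$$\|y\|_1\le2\sqrt r/\tau.\tag{5}$$

Second, choose from $(x_i)_{i\in P}$ a basis $(x_j)_{j\in J}$ of their span with maximal volume. By Cramer's rule, $x_i=\sum_{j\in J}\beta_{ij}x_j$ with $|\beta_{ij}|\le1$ for every $i\in P$. Fix $i\in P\setminus J$, and set
$$\textstyle u\triangleq e_i-\sum_{j\in J}\beta_{ij}e_j,\qquad v\triangleq\sum_{j\in J}\big(\sum_{l\in P}y_l\beta_{lj}\big)e_j.$$
Then $X^\top u=0$ and $X^\top v=X^\top y=e_b$. So $\Pi=\mathrm{span}(u,v)$ is admissible, $\langle u,y\rangle=0$ and $\langle v,y\rangle=1$.

By (5), $\|v\|\le2r/\tau$. The projection of $y$ onto $\Pi$ is therefore $\rho w$, where $w\perp u$ is a unit vector and $\rho\ge\tau/(2r)$. The unit vector $\hat u=u/\|u\|$ has $\hat u_i\ge\omega\triangleq(r+1)^{-1/2}$.

Let $\ell\triangleq\omega\tau/(2r\rho)\le\omega$. Rotation in the two directions takes $y$ to
$$y-\tfrac12\rho\ell^2w\pm\rho\ell\sqrt{1-\ell^2/4}\;\hat u,$$
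along arcs that stay within distance $\rho\ell\le\tau$ of $y$. Coordinate $i$ can thus be moved in either direction by at least
$$\rho\ell\,\omega\big(\sqrt{7/8}-\tfrac12\big)\ge\frac{\tau}{5r(r+1)}\ge\frac\tau{10r^2}.$$
Hence $|y_i|>\tau/(10r^2)$ for all $i\in P\setminus J$. With (5), this gives $|P|-r\le20r^{5/2}/\tau^2$.

**Part (c).** Suppose two nonzero rows have the same support. A Givens rotation through an angle of at most $\pi/4$ creates a zero in them and destroys none. It has $\|V-I\|_{\rm sp}<1$, so $X^+-X$ has rank at most two and spectral norm at most one. Thus (2) is at most $2G+L+\alpha-\lambda<0$, a contradiction. ∎

## C Proofs for Section 4

### C.1 Proofs of Lemmas 4.2 and 4.3

For $C=XX^\top$, the matrix $X$ minimizes $f$ on $\mathrm{St}(n,r)$. Stability then gives $F(X^+)\ge F(X)$ for every block update. By (3), $V=I$ is the unique minimizer of $\mathcal K$. This proves Lemma 4.2.

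For Lemma 4.3, let $Z_{ia}\ne0$. Since $Z$ is generic, $\partial/\partial Z_{ia}$ is a derivation of the field generated by the entries of $Z$. In characteristic zero, it extends to a derivation $\partial:\mathbb R\to\mathbb R$. Applying $\partial$ entrywise to $Z^\top Z=Y^\top Y$ gives
$$e_a\odot z_i=Y^\top\partial Y+(\partial Y)^\top Y.$$
The matrix $\partial Y$ vanishes wherever $Y$ does, so $e_a\odot z_i\in T(Y)$. Finally, $\dim T(Y)\le\|Y\|_0$. ∎

### C.2 Proof of Theorem 4.4

We begin with two observations.

*Realizing a family of supports.* Suppose every two columns lie together in at least $(k+1)r^2$ sets of a family. For each $a<b$, place $k+1$ copies of each of $e_a+e_b$ and $e_a-e_b$ in rows whose sets contain $a$ and $b$. A greedy choice makes all these rows distinct. Set the other rows to zero and rescale. The resulting matrix has orthonormal columns.

After any $k$ rows are removed, a copy of every $e_a\pm e_b$ remains. Their $\odot$-products with $e_a$ and $e_b$ span $\mathbb S^r$. Lemma A.1 now gives a feasible matrix with the prescribed supports and generic $k$-row blocks. By Lemma 4.3, it is $k$-stable if these blocks are rigid.

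*Testing rigidity.* Let $Z$ have independent rows and a flex $\Delta$. Multiplying $Z^\top\Delta=-\Delta^\top Z$ by a left inverse of $Z^\top$ gives $\Delta=\Omega Z$. Substituting back shows that $\Omega$ is skew-symmetric. If the rows other than $i$ are independent on the complement of $\mathrm{supp}\,z_i$, then row $i$ of $\Omega$ vanishes.

**Part (a).** Take all nonempty subsets of $[r]$. Every two columns lie in $2^{r-2}\ge3r^2$ of them. Two rows with different nonempty supports are independent, and one of them is nonzero outside the support of the other. The skew-symmetric $2\times2$ matrix $\Omega$ then has a zero row, so $\Omega=0$.

**Part (b).** Let $k=\lfloor\kappa r\rfloor$, $h=\lfloor(r-k)/2\rfloor$ and $p=\binom{h+k}h/\binom rh$. Stirling's formula gives $p=\exp(-(\psi(\kappa)+o(1))r)$. Strict convexity of $x\ln x$ gives $\psi(\kappa)>0$.

Draw $m=\lfloor1/(r^4p)\rfloor$ independent uniform $h$-subsets of $[r]$. For $2\le j\le k$, call $j$ of them *bad* if their union has at most $h+j-2$ elements. Enumerating the supersets of the first set that have this size bounds the probability of being bad by $(rp)^{j-1}$. The expected number of bad subfamilies is therefore at most
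$$\textstyle\sum_{j\ge2}m(mrp)^{j-1}\le2m/r^3.$$
By Markov's inequality and Chernoff bounds, some outcome has at most $4m/r^3$ bad subfamilies while every two columns lie in a constant fraction of the sets. Delete one member of each bad subfamily. The remaining family has $(1-o(1))m$ sets, and the first observation applies to it.

For a block $B$, a row $i\in B$ and $J\subseteq B\setminus\{i\}$, the sets indexed by $J$ cover at least $|J|$ columns outside $S_i$. By Hall's condition, the rows in $B\setminus\{i\}$ are independent on $S_i^c$. It follows that the whole block has independent rows and that $\Omega=0$. ∎

### C.3 Proof of Lemma 4.5

Put each column in each $S_i$ independently with probability $\theta$. Note that $\ln n\sim\theta^6\sqrt r$.

The counts in (P1), (P4), (P5) and (P6) are binomial with means at least $\theta^2\sqrt r/2$. Violating a required bound means deviating from the mean by at least a constant fraction of it. There are at most $n^2r^{\mathcal O(1)}$ counts, so Chernoff bounds show that these properties hold with probability $1-o(1)$.

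Property (P2) fails with probability at most $n^Rr^Re^{-\theta R^2}=o(1)$, because $\theta R\gg\ln(nr)$.

For (P3), fix $B$. Call a column or a pair of columns *bad* if it violates the stated bound. Each is bad with probability at most $e^{-\theta^2r/3}$, and these events are independent for disjoint sets of columns. The probability that some $B$ has $\lfloor R/2\rfloor$ disjoint bad sets is at most
$$n^r\big(r^2e^{-\theta^2r/3}\big)^{\lfloor R/2\rfloor}=\exp\big(-(\tfrac16-o(1))\theta^5r^{3/2}\big).$$
Outside this event, take $A(B)^c$ to be the union of a maximal disjoint family of bad sets. ∎

### C.4 Proof of Lemma 4.6

**Part (a).** By (P1), any nonempty set of fewer than $R$ rows covers at least $0.4s\ge R$ remaining columns. By (P2), any set of at least $R$ rows covers more than $r-R-t$ of them. Hall's condition follows.

**Part (b).** Rigidity is the nonvanishing of some minor, which is an integer polynomial in the entries. It therefore suffices to find one rigid matrix with the support of $Z^U$.

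Let $W$ have independent random signs on this support. Each row has $m_i\ge0.4s$ nonzero entries. A *rectangle* is a tuple $(i,j,a,b)$ with $i\ne j$ and $a\ne b$ whose four corners $ia,ib,ja,jb$ lie in the support. For $\Delta$ supported there, with rows $\delta_i$, expansion gives

$$\begin{aligned}\tfrac12\sum_{a\ne b}(W^\top\Delta+\Delta^\top W)_{ab}^2={}&\sum_i\big[(m_i-2)\|\delta_i\|^2+\langle w_i,\delta_i\rangle^2\big]\\&+\sum_{\text{rectangles}}\big[W_{ia}W_{ja}\Delta_{ib}\Delta_{jb}+W_{ia}W_{jb}\Delta_{ib}\Delta_{ja}\big].\end{aligned}\tag{6}$$

The last line consists of two quadratic forms in $\Delta$, whose matrices have the form in Lemma A.2. In both, the four tensor indices are the four corners of a rectangle, so every flattening is a $0/1$ matrix.

By (P1) and (P3), prescribing one corner leaves at most $2s\mu$ rectangles. Prescribing two leaves at most $\mu$, and prescribing three leaves at most one. The squared spectral norm of a $0/1$ matrix is at most its largest row sum times its largest column sum. Hence
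$$\sigma\le\max(\sqrt{2s\mu},\mu)=2s\sqrt\theta.$$

The expected sum of the two spectral norms is thus $\mathcal O(s\sqrt\theta\ln r)=o(s)$. For some choice of signs, (6) is at least $(0.4s-2-o(s))\|\Delta\|_F^2$ for all $\Delta$. That $W$ is rigid.

**Part (c).** Put $Y=VZ$ and $d=3R^2$. Note that $R+d+\mu=o(s)$.

*Step 1: there are few flexes.* By (b), a flex $\Delta$ of $Z$ has $\Delta^A=0$. The flex equation then gives
$$(Z^A)^\top\Delta^b=0\qquad\text{for }b\notin A.\tag{7}$$
By (a), this kernel has dimension at most $2R$. If one column of $A$ is first removed from $Z$, the same argument applies with $2R+1$ in place of $2R$. In both cases the flex dimension is at most $R(2R+1)\le d$.

*Step 2: the tangent spaces agree on most columns.* By Lemma 4.3, $T(Z)\subseteq T(Y)$. Also,
$$\dim T(Y)\le\|Y\|_0<\|Z\|_0\le\dim T(Z)+d.$$
Choose at most $d$ generators $e_a\odot y_j$ that span $T(Y)/T(Z)$. Remove their columns $a$ from $A$, and call the remaining set $U$. These generators vanish on $U\times U$, so restriction to $U\times U$ gives
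$$T(Y^U)=T(Z^U),\qquad|U^c|\le R+d.$$

*Step 3: the rows agree on $U$.* Let $y$ be a nonzero row of $Y^U$, and let $a\in\mathrm{supp}\,y$. Write
$$e_a\odot y=(Z^U)^\top\Delta+\Delta^\top Z^U,\qquad\mathrm{supp}\,\Delta\subseteq\mathrm{supp}\,Z^U.$$
Rigidity of $Z^{U\setminus\{a\}}$ forces $\Delta$ to vanish outside column $a$. Thus $y=(Z^U)^\top\delta$, where $\delta$ is supported on the at most $2s$ rows containing $a$.

By (a), any set of at most $4s$ rows of $Z^U$ is independent. So $\delta$ does not depend on $a$, and every row in $\mathrm{supp}\,\delta$ contains all of $\mathrm{supp}\,y$. If there were two such rows, (P1) would give $|\mathrm{supp}\,y|\le\mu$. Then $\delta$ would be a dependence among at most $2s$ rows on the columns $U\setminus\mathrm{supp}\,y$, contradicting (a). Hence $y$ is a multiple of one row of $Z^U$.

Let $\gamma_i$ be the sum of the squared multipliers with which row $i$ of $Z^U$ occurs in $Y^U$. Equality of the Gram matrices says that $\mathrm{Diag}(\gamma_i-1)Z^U$ is a flex. By (b), every $\gamma_i$ equals $1$. Since $Y$ has only $r$ rows, each row of $Z^U$ occurs exactly once, with multiplier $\pm1$. After a signed permutation of the rows of $Y$, we have $Y^U=Z^U$.

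*Step 4: the rows agree on $A$.* Let $a\in A\setminus U$. Apply Lemma 4.3 and Step 1 with column $a$ removed:
$$\|Y\|_0-\|Y^a\|_0\ge\|Z\|_0-\|Z^a\|_0-d.$$
Thus $\|Y^a\|_0\le2s+d$, and $Y^a-Z^a$ has at most $4s+d$ nonzero entries. Equality of the Gram matrices gives $(Z^U)^\top(Y^a-Z^a)=0$. By (a), $Y^a=Z^a$. ∎

### C.5 Proof of Lemma 4.7

*Step 1: the anchors.* Let $\Gamma_j\triangleq S_j\cap I_j$. Let $\bar D\in\mathbb R^{q\times r}$ have as rows the normalized indicator vectors of these disjoint sets.

We apply Lemma A.1 to $\bar D^\top\in\mathrm{St}(r,q)$ with block size $R$, allowing row $a$ the support $\{l\le q:a\in S_l\}$. Each $a\in\Gamma_j\cap S_l$ contributes $e_j\odot e_l$ to the required span, and by (P5) there are more than $R$ such $a$. We obtain matrices $D$ arbitrarily close to $\bar D$ with orthonormal rows, supports $S_1,\dots,S_q$, and property (b).

Put $\mathcal L\triangleq\ker D$. By (P5), $\bar D$ has rank $q$ on the columns $S_i\setminus\{a\}$ for all $i$ and $a$. The same holds for nearby $D$, with three consequences:

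- $\mathcal L+\mathbb R^{S_i}=\mathbb R^r$.
- $\mathcal L\cap\mathbb R^{S_i}$ depends continuously on $D$.
- Vectors with support exactly $S_i$ are dense in $\mathcal L\cap\mathbb R^{S_i}$.

*Step 2: the other rows.* List as $v_1,\dots,v_m$ the vectors $e_a$ for $a\notin\bigcup_j\Gamma_j$, together with $(e_a-e_b)/\sqrt{|\Gamma_j|}$ for $a<b$ in $\Gamma_j$. Then $m\le r^2$ and $\sum_lv_lv_l^\top=I-\bar D^\top\bar D$.

Let $u_p$ run over the nonzero vectors $(v_l\pm v_{l'})/(2\sqrt m)$, for all ordered pairs $(l,l')$ and both signs. There are at most $2r^4$ of them, each with at most four nonzero entries. The matrices $u_pu_p^\top$ sum to $I-\bar D^\top\bar D$ and span $\ker\bar D\odot\ker\bar D$.

By (P6), we can assign to the $u_p$ distinct rows $i(p)>q$ with $\mathrm{supp}\,u_p\subseteq S_{i(p)}$. Call these *control rows*. Call the rows that are neither anchors nor control rows *free*.

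Take $D$ close to $\bar D$, and choose $u_p'\in\mathcal L$ close to $u_p$ with support exactly $S_{i(p)}$. For each free row, choose a very short $\bar x_i\in\mathcal L$ with support $S_i$. Spanning persists under small perturbations, so the linear equation
$$\sum_pw_p\,u_p'u_p'^\top=I-D^\top D-\sum_{i\text{ free}}\bar x_i\bar x_i^\top\quad\text{in }\mathcal L\odot\mathcal L$$
has a solution with all $w_p$ close to $1$. Set $\bar x_{i(p)}=\sqrt{w_p}\,u_p'$ and $\bar X_{[q]}=D$. This gives $\bar X\in\mathrm{St}(n,r)$ with the required supports and properties (a) and (b).

*Step 3: generic blocks.* Let $\mathcal T$ be the sum of the spaces $\bar x_i\odot\mathbb R^{S_i}$ over anchors and control rows. The squares $\bar x_i\bar x_i^\top$ of the control rows give $\mathcal L\odot\mathcal L\subseteq\mathcal T$. The control rows span $\mathcal L$, and $\mathcal L+\mathbb R^{S_i}=\mathbb R^r$, so $\mathcal L\odot\mathbb R^r\subseteq\mathcal T$. The anchors span $\mathcal L^\perp$, so the same identity gives $\mathcal T=\mathbb S^r$.

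By the implicit function theorem, any small change of the free rows within their supports can be offset by small changes of the other rows within theirs, keeping $X^\top X=I$. Use this to make the submatrix of free rows generic.

Now fix $|B|=r$. By (P6), we can choose distinct free rows $i(a,b)\notin B$ containing $a$ and $b$, one for each $a\le b$. The matrices $x_{i(a,b)}\odot e_b$ form a basis of $\mathbb S^r$ when each $x_{i(a,b)}$ is specialized to $e_a$. They therefore also form a basis for generic entries. Lemma A.1, applied at this perturbed point with $k=r$, gives (c). ∎

### C.6 Proof of Theorem 4.8

Let $\nu>0$ be the smallest absolute value of a nonzero entry of $\bar X$. Suppose that $Z=X_B$, $|B|=r$, $V\in\mathrm O(r)$ and $\|VZ\|_0<\|Z\|_0$. Put $A=A(B)$. By Lemma 4.6(c), we may assume $VZ^A=Z^A$.

By Lemma 4.3, $Z$ has a nonzero flex $\Delta$. By Lemma 4.6(b), $\Delta^A=0$. Equation (7) and Lemma 4.6(a) show that
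$$\Delta^a\ne0\ \Longrightarrow\ \text{column }a\text{ of }Z\text{ has fewer than }2R\text{ zeros}.\tag{8}$$
Fix $b\notin A$ with $\Delta^b\ne0$.

*Step 1: some anchor containing $b$ lies outside $B$.* Suppose that all such anchors lie in $B$. By (P4), every column $a\ne b$ of $Z$ then has at least $4R$ zeros. By (8), $\Delta$ is supported in column $b$, and the flex equation becomes $Z^\top\Delta^b=0$.

We check Hall's condition for $Z$. Sets of at most $r-R$ rows satisfy it by Lemma 4.6(a). A larger set omits fewer than $R$ rows of $B$. By (P4), for each $a\ne b$ it includes an anchor containing both $a$ and $b$, so it covers all $r$ columns. Since $B$ has only $r$ rows, Hall's condition holds. Thus $Z$ is invertible and $\Delta^b=0$, a contradiction.

*Step 2: the columns outside $A$ are almost determined by those in $A$.* Let $a\in A^c\setminus\{b\}$. At least $4R$ anchors contain $a$ but not $b$, and by (8) fewer than $2R$ of them lie in $B$. Together with Step 1, this lets us match the at most $R$ columns of $A^c$ to distinct anchors outside $B$. Let $J$ be the set of these anchors. By Lemma 4.7(b), the square matrix $D_J^{A^c}$ is invertible.

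Since $J\cap B=\emptyset$, Lemma 4.7(a) gives $\bar X_BD_J^\top=0$. Equivalently,
$$\bar X_B^{A^c}=\bar X_B^AM,\qquad M\triangleq-(D_J^A)^\top(D_J^{A^c})^{-\top}.$$
Only finitely many pairs $(B,J)$ exist, and $M$ depends only on this pair and on $\bar X$. There is therefore one neighborhood of $\bar X$ in which the following hold for all such pairs:

- Every column of $E\triangleq Z^{A^c}-Z^AM$ has norm less than $\nu/4$.
- Every entry of $X$ on the support of $\bar X$ exceeds $\nu/2$ in absolute value.

We take $X$ in this neighborhood.

*Step 3: no zero is created.* Since $VZ^A=Z^A$, we have $(V-I)Z^{A^c}=(V-I)E$. Every entry of $VZ-Z$ is therefore smaller than $\nu/2$ in absolute value. Hence $\mathrm{supp}(VZ)\supseteq\mathrm{supp}\,Z$, which contradicts $\|VZ\|_0<\|Z\|_0$. ∎

## D Proof of Theorem 2.2

For SPCA we have $\lambda_0=12+4\alpha$. Part (a) follows from Theorem 3.1(a) and (b), with $\tau$ depending only on $\lambda-4\alpha$.

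By Lemma 4.2, every stable matrix constructed above is a $\mathrm{BS}_k$-point of an SPCA instance with $0\preceq C\preceq I$. The matrix in Theorem 4.8 has $n\ge\exp(\sqrt r/(\ln r)^{18})$ nonzero rows, which gives (b). Theorem 4.4(b) gives (c).

Finally, Theorem 3.1(c) bounds $\|X\|_0$ by $\sum_{S\subseteq[r]}|S|=r2^{r-1}$, and Theorem 4.4(a) attains this value for $k=2$. This gives (d). ∎
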